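# A Short Proof of Linear Universal Approximation with Inverse M-Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite linear combination of kernel functions can be non-negative at its nodes and still take negative values elsewhere. Kim (2024) introduced strict inverse M-kernels, for which this cannot happen. His main theorem says that such a kernel, if universal, yields a linear universal approximator of non-negative functions. We prove this theorem in two steps. Non-negativity is read from one row of an inverse Gram matrix, and approximation follows by applying the definition of universality to a slightly raised target. The proof needs no Schur complements, no structure theory of M-matrices, and no interpolation error bound. It covers every continuous non-negative target, including those outside the reproducing kernel Hilbert space, to which the error bound in the original argument does not apply. We also verify both hypotheses for the one-dimensional exponential kernel from a single identity for piecewise linear functions.

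## 1 Introduction

Kernel expansions are convenient approximators because they depend linearly on their coefficients. When the target is a density or an intensity, the approximator must also be non-negative. One would like to guarantee this by finitely many linear constraints without losing approximation power.

Kim [7] achieved this with inverse M-kernels. His main result has three parts: inverse M-kernel models are non-negative (Theorem 1), they are universal approximators of non-negative functions when the kernel is strict and universal (Theorem 2), and the exponential kernel on the line qualifies (Corollary 1). His proof, the only earlier one we know, uses a lemma on Schur complements of inverse M-matrices, an error bound for kernel regression, the decay of that bound for suitable nodes, and closed formulas for two tridiagonal inverses.

In this paper, we prove all three parts from the definitions. The main simplification is to choose the approximant before the nodes. If the nodes come first and the target is interpolated, the interpolation error has to be estimated. If we instead take any good approximant lying above the target, it already satisfies the model's constraint at its own nodes, and nothing remains to be estimated.

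Section 2 fixes the definitions and reviews earlier work. Section 3 gives the proofs, with the three statements numbered as in [7]. Section 4 compares the two arguments and describes the scope of ours.

## 2 Background

### 2.1 Kernel Expansions and Universality

Let $k$ be a symmetric positive semi-definite kernel on a topological space $\mathcal X$. An *expansion* with distinct *nodes* $x_1,\dots,x_N\in\mathcal X$ is a function

$$
f(\cdot)=\sum_{n=1}^N\alpha_n k(x_n,\cdot),\qquad \alpha\in\mathbb R^N. \tag{1}
$$

The Gram matrix $K=[k(x_n,x_{n'})]_{nn'}$ maps the coefficients to the values at the nodes:

$$
K\alpha=(f(x_1),\dots,f(x_N))^\top. \tag{2}
$$

Following Micchelli et al. [12], a continuous kernel is *universal* if, for every compact $\mathcal Z\subseteq\mathcal X$, the expansions with nodes in $\mathcal Z$ are dense in $\mathcal C(\mathcal Z)$ under the maximum norm. This is equivalent to density of the reproducing kernel Hilbert space (RKHS); Appendix A recalls why.

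### 2.2 Approximators with Non-Negativity Constraints

Marteau-Ferey et al. [11] discuss two linear constraints for (1). Requiring $\alpha\ge0$ and $k\ge0$ makes $f$ non-negative but restricts what it can approximate. Requiring only $K\alpha\ge0$ does not, for a general kernel, control the sign of $f$ away from the nodes. They obtain a universal non-negative model by using a quadratic form in the kernel functions. Maatouk and Bay [9] use piecewise linear functions, whose sign is controlled by their values at the knots. Kim [7] gives a condition on the kernel under which $K\alpha\ge0$ is enough.

### 2.3 Inverse M-Matrices

Inequalities between vectors or matrices are entry-wise. A matrix $Q\ge0$ is an *inverse M-matrix* [5] if it is invertible and the off-diagonal entries of $Q^{-1}$ are non-positive. We use nothing about these matrices beyond this definition.

Two classical observations lie behind our proof of Theorem 1. One row of an inverse covariance matrix expresses the prediction at one point in terms of the data at the others, as in Dubrule's cross-validation formula [3]. When that inverse is an M-matrix, the regression coefficients are non-negative; see Karlin and Rinott [6]. We derive the identity we need directly.

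## 3 Inverse M-Kernels

**Definition 1** (Kim [7]). Let $s:\mathbb N\to[0,\infty)$. A non-negative, positive semi-definite kernel $k$ is an *inverse M-kernel* with shift $s$ if $K+s(N)I$ is an inverse M-matrix for every $N$ and every choice of $N$ distinct nodes. It is *strict* if this holds with $s\equiv0$.

### 3.1 Inverse M-Kernel Models

For such a kernel, an *inverse M-kernel model* is an expansion (1) satisfying

$$
\beta:=(K+\sigma I)\alpha\ge0,\qquad \sigma:=s(N+1). \tag{3}
$$

When $\sigma>0$, it is understood that $\mathcal X$ has at least $N+1$ points, since otherwise Definition 1 says nothing about $s(N+1)$. For a strict kernel, (2) shows that the constraint just says that $f$ is non-negative at its nodes.

**Theorem 1** (Non-negativity). *Every inverse M-kernel model $f$ is non-negative on $\mathcal X$.*

*Proof.* Let $x_0$ be a point other than the nodes. Put $Q=[k(x_i,x_j)]_{i,j=0}^N+\sigma I$ and $M=Q^{-1}$. By (1) and (3),

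$$
Q\begin{pmatrix}0\\ \alpha\end{pmatrix}=\begin{pmatrix}f(x_0)\\ \beta\end{pmatrix},
\qquad\text{so}\qquad
M\begin{pmatrix}f(x_0)\\ \beta\end{pmatrix}=\begin{pmatrix}0\\ \alpha\end{pmatrix}. \tag{4}
$$

The top row of the second equation reads

$$
M_{00}\,f(x_0)=\sum_{n=1}^N(-M_{0n})\,\beta_n\ge0 .
$$

Since $Q$ is positive semi-definite and invertible, $M_{00}>0$. Hence $f(x_0)\ge0$. At a node we have $f(x_n)=\beta_n-\sigma\alpha_n$, so the proof is complete if $\sigma=0$.

If $\sigma>0$, row $n$ of the same equation gives $\alpha_n\le M_{nn}\beta_n$, because its other terms are non-positive. The eigenvalues of $Q$ are at least $\sigma$, so $M_{nn}\le1/\sigma$. Thus $f(x_n)\ge0$ in this case too. ∎

**Theorem 2** (Linear universal approximation). *Let $k$ be a universal, strict inverse M-kernel. For every compact $\mathcal Z\subseteq\mathcal X$, continuous $g:\mathcal Z\to[0,\infty)$ and $\epsilon>0$, there is an inverse M-kernel model $f$ with nodes in $\mathcal Z$ such that $f\ge0$ on $\mathcal X$ and*

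$$
g\le f\le g+\epsilon\quad\text{on }\mathcal Z. \tag{5}
$$

*Proof.* By universality, some expansion $f$ with nodes in $\mathcal Z$ is within $\epsilon/2$ of $g+\epsilon/2$ on $\mathcal Z$. This is (5). In particular, $f(x_n)\ge g(x_n)\ge0$ at every node, so $f$ is an inverse M-kernel model. By Theorem 1, $f\ge0$ on $\mathcal X$. ∎

This completes the proof of the main theorem.

### 3.2 Convergence of Interpolants

The approximant considered in [7] is the interpolant of $g$ on a finite set $X\subseteq\mathcal Z$. This is the expansion $I_Xg$ with nodes $X$ and coefficients $K^{-1}(g(x_n))_n$. For $g\ge0$ it is an inverse M-kernel model. Theorem 2 does not need it, but its convergence also follows from Theorem 1, by the sandwich argument familiar from Korovkin's theory of positive operators [8].

**Proposition 1** (Interpolation of continuous targets). *Let $k$ be a universal, strict inverse M-kernel, $\mathcal Z\subseteq\mathcal X$ compact, $g\in\mathcal C(\mathcal Z)$ and $\epsilon>0$. There are finitely many non-empty, relatively open subsets of $\mathcal Z$ such that $|I_Xg-g|<\epsilon$ on $\mathcal Z$ for every finite $X\subseteq\mathcal Z$ meeting each of them. In particular, if $\mathcal Z$ is a metric space, then $I_Xg\to g$ uniformly as $\max_{z\in\mathcal Z}\operatorname{dist}(z,X)\to0$.*

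*Proof.* Approximating $g-\epsilon/2$ and $g+\epsilon/2$ gives expansions $u,v$ with nodes in $\mathcal Z$ and

$$
g-\epsilon<u<g<v<g+\epsilon\quad\text{on }\mathcal Z .
$$

Since $k$ is continuous and $\mathcal Z$ is compact, these strict inequalities persist when each node moves within a small open neighborhood in $\mathcal Z$. If $X$ meets all these neighborhoods, we may therefore take the nodes of $u$ and $v$ in $X$. Then $I_Xg-u$ and $v-I_Xg$ are expansions with nodes $X$ that are positive on $X$. Theorem 1 gives $u\le I_Xg\le v$. ∎

Ehring et al. [4] prove uniform convergence for continuous targets on an interval, for a class of Sobolev kernels and nested, quasi-uniform nodes. Their class includes kernels smoother than the exponential kernel. For strict inverse M-kernels, Proposition 1 needs neither condition on the nodes.

### 3.3 Construction of Inverse M-Kernels

It remains to exhibit kernels satisfying the hypotheses of Theorem 2. We use the fact, also noted in [7], that expansions of the intersection kernel are piecewise linear. The exponential kernel reduces to this case by Doob's change of variables between Brownian motion and the Ornstein–Uhlenbeck process [2]. The inverse Gram matrices of such kernels are known to be tridiagonal [1, 7], but we need only the signs of their entries.

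**Corollary 1** (One-dimensional examples). *The kernels $k_{\rm int}(x,x')=\min(x,x')-\gamma$ on $(\gamma,\infty)$ and $k_{\exp}(x,x')=e^{-|x-x'|/\tau}$ on $\mathbb R$, where $\tau>0$, are universal, strict inverse M-kernels. Hence their models are linear universal approximators of non-negative functions.*

*Proof.* First consider $\min(t,t')$ on $(0,\infty)$. It is non-negative, and it is positive semi-definite because it is the $L^2$ inner product of the indicators of $[0,t]$ and $[0,t']$.

Take nodes $t_1<\dots<t_N$ and values $y\in\mathbb R^N$, and put $t_0=y_0=0$. Let $\varphi$ be the broken line through the points $(t_n,y_n)$, continued as a constant after $t_N$. Its slopes are $d_n=(y_n-y_{n-1})/(t_n-t_{n-1})$ for $1\le n\le N$, and $d_{N+1}=0$. Then

$$
\varphi(t)=\sum_{n=1}^N(d_n-d_{n+1})\min(t_n,t), \tag{6}
$$

because both sides vanish at $0$ and have the same slopes. So for every $y$, the system $K\alpha=y$ has the solution $\alpha_n=d_n-d_{n+1}$. In this expression no $y_j$ with $j\ne n$ has a positive coefficient. Hence $K$ is an inverse M-matrix.

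For universality, let $\mathcal Z\subset(0,\infty)$ be compact, $g\in\mathcal C(\mathcal Z)$ and $\delta>0$. Take as nodes the least and greatest points of each non-empty set $\mathcal Z\cap[j\delta,(j+1)\delta]$, $j=0,1,\dots$, and put $y_n=g(t_n)$. For $z\in\mathcal Z$, the value $\varphi(z)$ is a convex combination of values of $g$ at nodes within $\delta$ of $z$. By uniform continuity, $\varphi\to g$ uniformly on $\mathcal Z$ as $\delta\to0$.

Finally, both kernels in the statement have the form $w(x)w(x')\min(t(x),t(x'))$, with

$$
(w,t)=(1,\;x-\gamma)\ \text{ for }k_{\rm int},\qquad (w,t)=(e^{-x/\tau},\;e^{2x/\tau})\ \text{ for }k_{\exp}.
$$

The factor $w$ replaces $K$ by $DKD$, where $D$ is diagonal with positive diagonal entries. This preserves positive definiteness and the signs of the entries of $K$ and $K^{-1}$. The expansions become the functions $w\cdot(\varphi\circ t)$. They remain dense because $w$ is positive and continuous and $t$ is a homeomorphism onto $(0,\infty)$. ∎

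## 4 Discussions

We have proved Kim's main theorem, together with its one-dimensional examples, from the definitions. Table 1 shows what replaces each part of the original argument.

Table 1: Ingredients of the two proofs.

| Step | Kim [7] | This paper |
|---|---|---|
| Non-negativity | Block inversion, Schur complements, and closure of M-matrices under principal submatrices [5] | One matrix–vector product, (4) |
| Approximation | A regression error bound [10] and its decay for suitable nodes | The hypothesis applied to $g+\epsilon/2$ |
| Strictness of the examples | Two explicit tridiagonal inverses | The broken-line identity (6) |
| Universality of $k_{\exp}$ | Cited | The same identity |

The shorter argument also closes a gap. The proof of Theorem 2 in [7] identifies the RKHS with $\mathcal C(\mathcal Z)$ and then applies an error bound valid for targets in the RKHS. Universality gives only density. For example, every $h$ in the RKHS of $k_{\exp}$ satisfies

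$$
|h(x)-h(x')|^2\le 2\|h\|^2\bigl(1-e^{-|x-x'|/\tau}\bigr)\le 2\|h\|^2\,|x-x'|/\tau ,
$$

so that bound does not cover the target $x^{1/4}$ on $[0,1]$. Theorem 2 and Proposition 1 show that the conclusions drawn in [7] nevertheless hold for all continuous non-negative targets.

**Future Work and Limitations** Theorems 1 and 2 and Proposition 1 hold in any input dimension, but our strict examples, like those of [7], are one-dimensional. We do not address Kim's question of constructing strict inverse M-kernels in higher dimensions, or his separate application to permanental processes.

## A The Two Forms of Universality

For completeness, we recall the standard equivalence mentioned in Section 2.1. Expansions belong to the RKHS $\mathcal H_k$, so their density in $\mathcal C(\mathcal Z)$ implies that of $\mathcal H_k|_{\mathcal Z}$.

Conversely, let $h\in\mathcal H_k$, and let $h'$ be its orthogonal projection onto the closed span of $\{k(z,\cdot):z\in\mathcal Z\}$. The reproducing property gives $h'=h$ on $\mathcal Z$. The function $h'$ is a norm limit of expansions with nodes in $\mathcal Z$. This convergence is uniform on $\mathcal Z$, because $|u(z)|\le\|u\|\sqrt{k(z,z)}$ for all $u\in\mathcal H_k$ and $k(z,z)$ is bounded on $\mathcal Z$. Hence density of $\mathcal H_k|_{\mathcal Z}$ implies density of these expansions.
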